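# Semisupervised inference without covering the manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric guarantees for semisupervised regression ask for enough unlabeled points to cover the support of the marginal distribution $P_X$. The number required is exponential in the intrinsic dimension $r$. We show that covering is unnecessary. Let $P_X$ be a mixture of clusters, each the image of an $r$-dimensional Gaussian under an unknown Lipschitz map. We prove that its smoothed density at bandwidth $\sigma$ can be estimated in total variation from $\exp(\sigma^{-2}\,\mathrm{polylog}(r/\sigma))$ points, in any ambient dimension. Under a density-sensitive smoothness assumption, a sample of this size is as good as knowing $P_X$. One estimator comes within a factor of 16 of the minimax risk with known marginal, simultaneously for all atomless marginals in the class. A lower bound shows that the exponent $\sigma^{-2}$ is correct and that no polynomial sample size suffices, even if every point is labeled.

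## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be labeled observations in $\mathbb R^d\times\mathbb R$, and let $X_{n+1},\dots,X_{n+m}$ be unlabeled observations from the same marginal $P_X$. The unlabeled sample can help to estimate $f(x)=\mathbb E(Y|X=x)$ when $f$ is tied to $P_X$. Azizyan, Singh and Wasserman (2013) expressed such a tie through the smoothed density $p_\sigma$ of $P_X$, with a parameter $\alpha$ for its strength. They proved that an estimator built on an estimate of $p_\sigma$ can beat every supervised estimator.

Their estimate of $p_\sigma$ is a kernel estimator, and their theory requires $m\gg\sigma^{-d}$. Under a manifold assumption one expects to replace $d$ by the intrinsic dimension $r$, but the cost remains exponential. Take $P_X=N(0,I_r)$ and $\sigma\le1$. The Gaussian kernel estimator puts almost all its mass on $m$ balls of radius $1.1\sigma\sqrt r$, and each ball has mass at most $e^{-cr}$ under $p_\sigma$. So this kind of theory is silent when the data have many degrees of freedom and no observation has a close neighbor.

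We ask whether $p_\sigma$ can be learned, and used, in that regime without a parametric model. The answer is yes. Our only structural assumption is that each cluster is the law of $G(W)$, where $W\sim N(0,I_r)$ and $G$ is an arbitrary 1-Lipschitz map. The latent variable $W$ is not observed.

The contributions of the paper are as follows:

1. We estimate $p_\sigma$ from a number of points that is quasi-polynomial in $r$ and free of $d$, at every fixed bandwidth.
2. We turn the estimate into a regression method that competes, marginal by marginal, with a statistician who knows $P_X$.
3. We determine the logarithm of the required unlabeled sample size up to a factor $\log^2r$, for bandwidths almost down to $r^{-1/2}$.

Informally, the main results are these. Let $P_X$ have $K$ clusters.

1. (Theorem 4.1.) The density $p_\sigma$ can be estimated with total variation error $\eta$ once
$$m\ge K\log(2K)\; r^{C\sigma^{-2}\log^3(r/(\sigma\eta))}.$$
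2. (Theorem 5.1.) Take $\eta$ of order $1/(n\alpha)$ in this bound. Then there is a semisupervised estimator whose maximum risk is at most $16R^*(P_X,\alpha)$ for every atomless $P_X$. Here $R^*$ is the minimax risk when $P_X$ is known.
3. (Theorems 6.1 and 6.2.) For two clusters and a strong semisupervised assumption, a bounded number of labels is enough to reach risk $1/2$. The number $m^*$ of unlabeled points needed for this satisfies
$$c\,\sigma^{-2}\log^2r\le\log m^*\le C\sigma^{-2}\log^4r.$$
The same lower bound applies to the number of labels needed by a supervised method.

**Remark.** The first result is not obtained by approximating $G$. A polynomial of degree $D$ can leave a squared error of order $r/D$, so that route needs degree $r/\sigma^2$. Nor do the low-order moments of $P_X$ determine $p_\sigma$; see Section 4.2. We show that $p_\sigma$ is determined by low-order *joint* moments of $W$ and $G(W)$. The estimator searches over the missing latent values of a subsample.

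*Related work.* Cluster and manifold assumptions are analyzed by Rigollet (2007), Lafferty and Wasserman (2007), Singh, Nowak and Zhu (2008), Niyogi (2013) and Moscovich, Jaffe and Nadler (2017). These analyses either take the geometry as known or recover it from a sample that fills the support. Göpfert et al. (2019) stress that knowing $P_X$ can be very different from having a finite unlabeled sample. Wei et al. (2021) and HaoChen et al. (2021) use assumptions close to ours, namely stability of the label under random perturbation of $X$. They avoid exponential sample sizes by assuming that a hypothesis class of small complexity contains the target or a suitable representation. We assume no such class. Dughmi and Pour (2026) also compete with learners that know the marginal, in classification and for error guarantees that unlabeled data can certify.

For the smoothed density, Goldfeld et al. (2020) obtain the rate $C^d/\sqrt m$ for sub-Gaussian distributions. Chae et al. (2023) study noisy images of latent variables, with rates that deteriorate with the latent dimension. Gatmiry, Kelner and Lee (2024) give a quasi-polynomial algorithm when the support is covered by few balls of bounded radius. Our clusters can need exponentially many such balls. Bizeul and Klartag (2025) learn a real-valued Lipschitz function of an *observed* Gaussian vector to fixed accuracy from polynomially many samples.

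The proofs borrow several ideas. Applying the Poincaré inequality to successive derivatives appears in Kothari and Steinhardt (2018) and Liu and Li (2022). Polynomial approximation of posterior means is central to Gatmiry, Kelner and Lee (2024). Hsieh et al. (2026) deduce closeness after noise from closeness of moments in other settings. Conditioning on a noisy copy is the device behind stochastic localization [Eldan (2013)]. Describing a distribution by a subsample and some extra bits is due to Ashtiani et al. (2020).

*Outline.* Sections 2 and 3 set up the problem and the function spaces. Section 4 estimates $p_\sigma$, and Section 5 constructs the regression estimator. Minimax bounds are in Section 6, adaptation is in Section 7, and Section 8 is a discussion.

## 2. Definitions

The labeled sample is i.i.d. from $P$, and the unlabeled sample is an independent i.i.d. sample from $\mu=P_X$. We assume $|Y|\le1$ and write $f_P$ for the regression function. The risk of an estimator is
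$$R_P(\hat f)=\mathbb E\int(\hat f-f_P)^2\,d\mu .$$
Estimators may be randomized. Averaging over the randomization, or truncating to $[-1,1]$, never increases the risk.

The letter $\varepsilon$ always denotes a standard Gaussian vector independent of everything else. For $X\sim\mu$ and $0<\sigma\le1$, put $\tilde X=X+\sigma\varepsilon$. Its law is $\mu_\sigma$ and its density is $p_\sigma$. The density of $\sigma\varepsilon$ is $\phi_\sigma$.

*Other notation.* We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Total variation is $\mathsf{TV}$, relative entropy is $\mathsf{KL}$ and mutual information is $I$. Constants $c,C$ are universal unless stated otherwise. A random vector $Z$ has *Poincaré constant at most $t$* if $\operatorname{Var}u(Z)\le t\,\mathbb E|\nabla u(Z)|^2$ for all smooth $u$ with $u(Z)\in L^2$. Such a vector has moments of all orders.

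We use three standard facts about a standard Gaussian vector $W$ and the orthonormal Hermite polynomials $H_a$, indexed by multi-indices $a$ of degree $|a|$.

- An $L$-Lipschitz image of $W$ has Poincaré constant at most $L^2$.
- If $W=\rho U+\sqrt{1-\rho^2}\,V$ with $U,V$ independent standard Gaussians, then $\mathbb E(H_a(W)|U)=\rho^{|a|}H_a(U)$ (Mehler's formula).
- A polynomial $q$ of degree at most $k$ satisfies $\|q(W)\|_4^2\le3^k\|q(W)\|_2^2$ (hypercontractivity). By Minkowski's inequality this extends to vector-valued $q$.

## 3. Density-sensitive function spaces

### 3.1. The marginal distribution

Fix $r\ge2$ and let $W\sim N(0,I_r)$. A *generator* is a 1-Lipschitz map $G:\mathbb R^r\to\mathbb R^d$, and a *cluster* is the law of $G(W)$. Let $\mathcal M(K,r)$ be the set of mixtures of at most $K$ clusters. The weights, the locations and the dimension $d$ are unrestricted. For $L$-Lipschitz generators, rescale $X$ and replace $\sigma$ by $\sigma/L$.

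A cluster may be singular, curved or self-intersecting. Up to scaling, examples include the uniform distributions on cubes and flat tori, all strongly log-concave distributions on $\mathbb R^r$ [Caffarelli (2000)], and all Lipschitz deformations of these.

### 3.2. The regression function

Define the *density-sensitive energy*
$$\mathcal E_\mu(f)=\mathbb E\operatorname{Var}(f(X)\mid\tilde X)=\frac12\iint(f(x)-f(x'))^2\,w(x,x')\,d\mu(x)\,d\mu(x'),$$
where
$$w(x,x')=\int\frac{\phi_\sigma(u-x)\phi_\sigma(u-x')}{p_\sigma(u)}\,du .$$
The energy is small when $f$ changes only across regions to which $p_\sigma$ gives little mass. It is a diffusion counterpart of the shortest-path condition of Azizyan, Singh and Wasserman, who suggest diffusion geometry as an alternative in their discussion. No continuity of $f$ is required.

For $\alpha>0$, let $\mathcal P(\mu,\alpha)$ be the set of joint distributions with marginal $\mu$, with $|Y|\le1$, and with $\mathcal E_\mu(f_P)\le1/\alpha$. For $\alpha\le1$ this places no restriction on $f_P$, and the restriction tightens as $\alpha$ grows. The *oracle risk* is
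$$R^*(\mu,\alpha)=\inf_{\hat f}\ \sup_{P\in\mathcal P(\mu,\alpha)}R_P(\hat f).$$
The infimum is over estimators that use $n$ labeled points and may depend on $\mu$. Such an estimator can simulate unlabeled data, so no semisupervised method has a smaller maximum risk.

### 3.3. Properties of the function spaces

**Lemma 1.**

1. $R^*(\mu,\alpha/4)\le4R^*(\mu,\alpha)$.
2. *If $\mu$ has no atoms and $\alpha\ge1$, then* $R^*(\mu,\alpha)\ge1/\alpha$.
3. *If $\mu\in\mathcal M(K,r)$, then* $R^*(\mu,\alpha)\le K/n+(1+\sigma^{-2})/\alpha$.

*Proof.* (1) Halve the responses, estimate, and double the estimate.

(2) Split $\mathbb R^d$ into $T$ sets of equal mass. Let $Y=f(X)=\pm\alpha^{-1/2}$, with an independent random sign on each set. The energy is at most $1/\alpha$, and the Bayes risk is at least $(1-n/T)/\alpha$. Let $T\to\infty$.

(3) We first recall the spectral gap of one cluster; compare Chen et al. (2022). For $h\in L^2(\mu_\sigma)$, put $u(x)=\mathbb Eh(x+\sigma\varepsilon)$. Bessel's inequality gives $\sigma^2|\nabla u(x)|^2\le\operatorname{Var}h(x+\sigma\varepsilon)$. By the Poincaré inequality,
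$$\operatorname{Var}h(\tilde X)\ge(1+\sigma^2)\operatorname{Var}u(X).$$
Thus the map $h\mapsto u$ has squared norm at most $1/(1+\sigma^2)$ on centered functions. So does its adjoint $f\mapsto\mathbb E(f(X)|\tilde X)$. Hence $\operatorname{Var}f(X)\le(1+\sigma^{-2})\mathcal E_\mu(f)$.

For a mixture with cluster index $J$, it follows that
$$\mathbb E\operatorname{Var}(f(X)|J)\le(1+\sigma^{-2})\,\mathbb E\operatorname{Var}(f(X)|\tilde X,J)\le(1+\sigma^{-2})\mathcal E_\mu(f).$$
By Jensen's inequality, the left side bounds the squared distance from $f$ to the span of the $K$ functions $\mathbb P(J=j|X=x)$. Take an orthonormal basis $\psi_j$ of this span, and estimate the coefficients of $f$ by $n^{-1}\sum_iY_i\psi_j(X_i)$. Each estimate has variance at most $1/n$. $\square$

## 4. Estimating the smoothed density

**Theorem 4.1.** *Let $0<\sigma\le1$, $0<\eta\le1/2$ and $\ell=\log(r/(\sigma\eta))$. Suppose that*
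$$m\ge K\log(2K)\,r^{C\sigma^{-2}\ell^3}.\tag{1}$$
*Then, for every $d$, there is an estimator $\hat\mu\in\mathcal M(K,r)$ based on $m$ unlabeled points such that*
$$\sup_{\mu\in\mathcal M(K,r)}\mathbb E\,\mathsf{TV}(\hat\mu_\sigma,\mu_\sigma)\le\eta .$$

The proof has three steps. We first treat noise that is large relative to the Poincaré constant. We then reduce every bandwidth to that case by conditioning in the latent space. Finally we deal with the fact that the latent variables are unobserved.

### 4.1. Strong smoothing

**Lemma 2.** *Let $k\ge1$ be an integer, let $Z$ have Poincaré constant at most $1/(16k)$, and let $X=Z+\varepsilon$. For $g(Z)\in L^2$, let $q(X)$ be its projection on the polynomials in $X$ of degree less than $k$. Then*
$$\|\mathbb E(g(Z)|X)-q(X)\|_2\le2^{-k}\|g(Z)\|_2 .$$

*Proof.* Put $h(X)=\mathbb E(g(Z)|X)-q(X)$ and $u(z)=\mathbb Eh(z+\varepsilon)$. Since $h(z+\varepsilon)\in L^2$ for some $z$, the function $u$ is finite and smooth everywhere. Define
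$$u_j=\nabla^ju(Z)/\sqrt{j!},\qquad a_j=\|u_j\|_2 .$$
Let $v$ and $v_j$ be obtained in the same way from a second function $h'$. Parseval's identity for the Hermite expansion in $\varepsilon$, given $Z$, yields
$$\mathbb E\,h(X)h'(X)=\sum_{j\ge0}\mathbb E\langle u_j,v_j\rangle.\tag{2}$$
In particular $\sum_ja_j^2=\|h(X)\|_2^2$. The Poincaré inequality, applied to each entry, gives
$$\|u_j-\mathbb Eu_j\|_2\le\sqrt{\frac{j+1}{16k}}\;a_{j+1}\le\frac{a_{j+1}}4,\qquad j<k.\tag{3}$$

Fix $l<k$. There is a polynomial $v$ of degree at most $l$ with $v_l=\mathbb Eu_l$ and $\mathbb Ev_j=0$ for all $j<l$. To construct it, choose its homogeneous parts in decreasing order of degree. Gaussian smoothing is a bijection on polynomials of degree at most $l$. So $v$ comes from such a polynomial $h'$, and $h'(X)$ is orthogonal to $h(X)$. Now (2) reads
$$0=|\mathbb Eu_l|^2+\sum_{j<l}\mathbb E\langle u_j-\mathbb Eu_j,v_j\rangle .$$
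Applying (3) to $v$ gives $\|v_j\|_2\le4^{j-l}|\mathbb Eu_l|$. Therefore $|\mathbb Eu_l|\le\frac14\sum_{j<l}4^{j-l}a_{j+1}$, and by (3) again,
$$a_l\le\frac{a_{l+1}}4+\frac14\sum_{j<l}4^{j-l}a_{j+1}.$$
If $a_0\le\dots\le a_l$, the last term is at most $a_l/12$, so $a_l\le a_{l+1}/2$. By induction this holds for every $l<k$. Hence $a_0\le2^{-k}\|h(X)\|_2$. The lemma follows from
$$\|h(X)\|_2^2=\mathbb E\,h(X)g(Z)=\mathbb E\,u(Z)g(Z)\le a_0\|g(Z)\|_2.\qquad\square$$

Let $\Psi(z)=(z,z^{\otimes2},\dots,z^{\otimes2k})$. It is important that the next bound does not involve the dimension of $Z$.

**Lemma 3.** *Let $Z,Z'$ have Poincaré constants at most $1/(16k)$. Suppose that $\|Z\|_2,\|Z'\|_2\le B$, where $B\ge1$. Then the laws of $Z+\varepsilon$ and $Z'+\varepsilon$ satisfy*
$$\mathsf{TV}^2\le4^{-k}B^2+(54kB^2)^k\,|\mathbb E\Psi(Z)-\mathbb E\Psi(Z')| .$$

*Proof.* Put $\zeta=|\mathbb E\Psi(Z)-\mathbb E\Psi(Z')|$ and $\Delta=(54kB^2)^k\zeta$. We show that one denoiser is nearly optimal for both laws. Fix $s\in(0,1]$ and let $X=\sqrt sZ+\varepsilon$. For a vector-valued function $q$, define
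$$L(q)=\mathbb E|q(X)|^2-2\mathbb E\langle Z,q(X)\rangle .$$
This is the mean squared error of $q$, up to an additive constant. Let $L_*$ be its minimum over all functions. From now on let $q$ be its minimizer over polynomials of degree less than $k$. Define $X',L',L'_*,q'$ in the same way from $Z'$. Lemma 2, summed over coordinates, gives
$$L(q)\le L_*+4^{-k}B^2,\qquad L'(q')\le L'_*+4^{-k}B^2.\tag{4}$$

Next we bound the size of $q$. We have $\mathbb E|q(X)|^2\le B^2$ and $\mathbb P(|Z|\le\sqrt2B)\ge1/2$. So there is a point $z$ with $|z|\le\sqrt2B$ and $\|q(z+\varepsilon)\|_2\le\sqrt2B$. On polynomials of degree less than $k$, differentiation along $z$ has Gaussian $L^2$ operator norm at most $\sqrt k|z|$. Taylor's formula then gives
$$\|q(\varepsilon)\|_2\le\sqrt2B\,(1+\sqrt{2k}\,B)^{k-1}\le(3\sqrt kB)^k .$$

For any polynomial $F$, put $c_j=\mathbb E\nabla^jF(\varepsilon)$. Then
$$\mathbb EF(z+\varepsilon)=\sum_j\frac{\langle c_j,z^{\otimes j}\rangle}{j!},\qquad\sum_j\frac{|c_j|^2}{j!}=\|F(\varepsilon)\|_2^2 .$$
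Apply this to $F=|q|^2$ and to the coordinates of $q$. The Cauchy–Schwarz inequality and hypercontractivity give
$$\big|\mathbb E|q(X)|^2-\mathbb E|q(X')|^2\big|\le3^k\|q(\varepsilon)\|_2^2\,\zeta,$$
$$\big|\mathbb E\langle Z,q(X)\rangle-\mathbb E\langle Z',q(X')\rangle\big|\le\|q(\varepsilon)\|_2\,\zeta .$$
Hence $|L(q)-L'(q)|\le\Delta$. The same bound holds for $q'$. Consequently
$$L'(q)\le L(q)+\Delta\le L(q')+\Delta\le L'(q')+2\Delta.\tag{5}$$

Let a fair coin $J$ decide whether $Z^\circ=Z$ or $Z^\circ=Z'$. Consider estimating $Z^\circ$ from $\sqrt sZ^\circ+\varepsilon$. By (4) and (5), revealing $J$ lowers the minimum mean squared error by at most $4^{-k}B^2+\Delta$.

The identity of Guo, Shamai and Verdú (2005) says that, for square-integrable $Z^\circ$, the information $I(Z^\circ;Z^\circ+\varepsilon)$ is half the integral of this minimum error over $s\in[0,1]$. Apply it with and without conditioning on $J$:
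$$I(J;Z^\circ+\varepsilon)=I(Z^\circ;Z^\circ+\varepsilon)-I(Z^\circ;Z^\circ+\varepsilon\mid J)\le\tfrac12(4^{-k}B^2+\Delta).$$
By Pinsker's inequality the left side is at least $\mathsf{TV}^2/2$. $\square$

### 4.2. Latent moments

At small bandwidths, even moments of order proportional to $r$ do not determine the smoothed density.

**Example.** Let $E$ be the $2b\times b$ incidence matrix of a bipartite graph of bounded degree. Choose the graph so that every nonempty set of at most $cb$ rows has a column meeting exactly one of them. Such expanders exist [Sipser and Spielman (1996)]. Put $\iota(x)=c_1(\cos2\pi x_j,\sin2\pi x_j)_{j\le2b}$. Let $U$ and $U'$ be uniform on $[0,1]^b$ and $[0,1]^{2b}$. For a small constant $c_1$, the laws of $\iota(EU)$ and $\iota(U')$ are clusters with $r=2b$.

Their moments agree up to order $cb$, because $E^\top\omega\ne0$ for every nonzero integer vector $\omega$ with at most $cb$ nonzero entries. However, the first cluster is covered by $(C/\sigma)^b$ balls of radius $\sigma\sqrt b$, and the second gives mass at most $(C\sigma)^{2b}$ to any ball of radius $7\sigma\sqrt b$. The noise has length at most $3\sigma\sqrt b$ with probability tending to one. So for small fixed $\sigma$, the total variation between the smoothed clusters tends to one.

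The remedy is to include the latent variable in the moments. Given $\sigma$ and $\eta$, put $B_0=3\sqrt{r/\eta}/\sigma$, and let $k$ be the least integer with $5B_0^24^{-k}\le\eta^2/4$. Define
$$A=(486k^2B_0^2)^k,\qquad\delta=\frac{\eta^2}{4A},\qquad\tau^2=\frac{\sigma^2}{16k},\qquad\rho=\sqrt{1-\tau^2}.$$
Let $D$ be the least integer with $2A^2\rho^D\le\eta^2/4$. Since $\rho\le e^{-\tau^2/2}$,
$$k\le C\ell,\qquad\log A\le C\ell^2,\qquad D\le C\sigma^{-2}\ell^3.\tag{6}$$

Write $H(w)=(H_a(w))_{|a|\le D}$. Call $x_0$ a *center* for the generator $G$ if $|\mathbb EG(W)-x_0|<\sqrt{r/\eta}$. The *latent moments* of $G$ about $x_0$ are
$$\Gamma(G,x_0)=\mathbb E\big[H(W)\otimes\Psi(Z)\big],\qquad Z=\frac{G(W)-x_0}{\sigma}.$$

**Lemma 4.** *Let $x_0$ be a center for both $G$ and $G'$. If $|\Gamma(G,x_0)-\Gamma(G',x_0)|\le2\delta$, then the laws of $G(W)+\sigma\varepsilon$ and $G'(W)+\sigma\varepsilon$ are within $\eta$ in total variation.*

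*Proof.* We have $|Z|\le(|W|+\sqrt r+\sqrt{r/\eta})/\sigma$. Hence $\|Z\|_p\le B_0\sqrt p$ for even $p$, and
$$\|\Psi(Z)\|_4\le2k(8kB_0^2)^k\le A.\tag{7}$$
The same bounds hold for $Z'=(G'(W)-x_0)/\sigma$.

Write $W=\rho U+\tau V$ with $U,V$ independent standard Gaussians. Given $U$, both $Z$ and $Z'$ are $(\tau/\sigma)$-Lipschitz functions of $V$. Their conditional Poincaré constants are therefore at most $1/(16k)$. Apply Lemma 3 conditionally, with
$$B(U)^2=1+\mathbb E(|Z|^2+|Z'|^2\mid U),\qquad\zeta(U)=\big|\mathbb E(\Psi(Z)-\Psi(Z')\mid U)\big| .$$
Here $\mathbb EB(U)^2\le5B_0^2$ and $\|B(U)^{2k}\|_2\le(9kB_0^2)^k$. Squared total variation is jointly convex. Averaging over $U$ and using the Cauchy–Schwarz inequality, we get
$$\mathsf{TV}^2\le5B_0^24^{-k}+A\|\zeta(U)\|_2 .$$

Expand $\Psi(Z)-\Psi(Z')$ in Hermite polynomials of $W$. The coefficients of degree at most $D$ form $\Gamma(G,x_0)-\Gamma(G',x_0)$. By Mehler's formula, conditioning on $U$ enlarges no coefficient, and it multiplies those of higher degree by at most $\rho^D$. With (7), this gives $\|\zeta(U)\|_2\le2\delta+2A\rho^D$. Thus $\mathsf{TV}^2\le\eta^2/4+\eta^2/2+\eta^2/4$. $\square$

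### 4.3. The estimator

*Proof of Theorem 4.1.* It suffices to obtain error $16\eta$, after which we replace $\eta$ by $\eta/16$.

*A finite description of one cluster.* The vector $H$ has $N_0\le(r+1)^D$ entries, and $\|H(W)\|_4^2\le\Lambda:=3^DN_0$. Put
$$T=4A\Lambda/\delta,\qquad S=\lceil4\Lambda A^2/(\delta^2\eta)\rceil .$$
Define $\bar H=0$ when $|H|>T$. Otherwise, obtain $\bar H$ by rounding each entry of $H$ toward zero to a multiple of $1/T$. Then $\bar H$ takes at most $(2T^2+1)^{N_0}$ values, $|\bar H|\le|H|$, and
$$\|H(W)-\bar H(W)\|_2\le(\sqrt{N_0}+\Lambda)/T\le\delta/(2A).$$

Let $x_i=G(W_i)$, $0\le i\le S$, be independent draws from a cluster. Since $\mathbb E|G(W)-\mathbb EG(W)|^2\le r$, the point $x_0$ is a center with probability at least $1-\eta$. Put $h_i=\bar H(W_i)$ and
$$\hat\Gamma=\frac1S\sum_{i=1}^Sh_i\otimes\Psi\Big(\frac{x_i-x_0}\sigma\Big).\tag{8}$$
Condition on $x_0$, and suppose it is a center. By (7), $\hat\Gamma$ estimates $\Gamma(G,x_0)$ with bias at most $\delta/2$ and total variance at most $\Lambda A^2/S$. By Chebyshev's inequality, with probability at least $1-2\eta$ overall,
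$$x_0\text{ is a center for }G\quad\text{and}\quad|\Gamma(G,x_0)-\hat\Gamma|<\delta.\tag{9}$$

*A list of candidates.* Use the first $m_1=\lceil K(S+1)/\eta\rceil$ unlabeled points. Run through all ordered choices $x_0,\dots,x_S$ from these points, and all sequences $h_1,\dots,h_S$ of values of $\bar H$. For each, compute (8). If some generator satisfies (9), record one such generator. Also record the zero map.

The conditions in (9) are open under locally uniform convergence of generators. So we may always record the first suitable member of a fixed countable dense set. This makes the construction measurable, with countably many possible outputs.

Let $\mathcal Q$ consist of all mixtures of $K$ recorded clusters whose weights are multiples of $1/\lceil K/\eta\rceil$. By (6), each of $N_0$, $T$ and $S$ is at most $r^{C\sigma^{-2}\ell^3}$. Hence
$$\log|\mathcal Q|\le CK\big(S\log m_1+SN_0\log T+\log(K/\eta)\big)\le K\log(2K)\,r^{C\sigma^{-2}\ell^3}.\tag{10}$$

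Suppose a true cluster contributes at least $S+1$ of the $m_1$ points. The search includes its first $S+1$ points together with their true values $h_i$. Given the cluster labels, the true generator satisfies (9) for this choice with probability at least $1-2\eta$. In that case Lemma 4 shows that the recorded generator is within $\eta$ of it after smoothing.

The expected total weight of the clusters that contribute at most $S$ points equals the chance that a new point comes from such a cluster. By exchangeability this is at most $K(S+1)/(m_1+1)\le\eta$. Rounding the weights costs at most $\eta$ more. Altogether,
$$\mathbb E\min_{\nu\in\mathcal Q}\mathsf{TV}(\nu_\sigma,\mu_\sigma)\le5\eta .$$

*Selection.* Add independent noise $\sigma\varepsilon$ to the other $m-m_1$ points, which gives a sample from $\mu_\sigma$. The minimum distance estimate over a finite list [Yatracos (1985); Devroye and Lugosi (2001), Chapters 6 and 7] selects $\hat\mu\in\mathcal Q$ with
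$$\mathbb E\big[\mathsf{TV}(\hat\mu_\sigma,\mu_\sigma)\mid\mathcal Q\big]\le3\min_{\nu\in\mathcal Q}\mathsf{TV}(\nu_\sigma,\mu_\sigma)+C\sqrt{\frac{\log(2|\mathcal Q|)}{m-m_1}} .$$
By (1) and (10) the last term is at most $\eta$. $\square$

## 5. Semisupervised estimator

Theorem 4.1 recovers $\mu_\sigma$, but $\hat\mu$ and $\mu$ may have disjoint supports. We therefore move the labeled points to a surrogate marginal, solve the problem there, and move the answer back. Fix $\alpha\ge1$, and put $\sigma_0=\sigma/\sqrt2$ and $\eta=1/(2(n+1)\alpha)$.

1. Compute $\hat\mu$ from Theorem 4.1, with bandwidth $\sigma_0$ and accuracy $\eta^2$.
2. Among all $\nu\in\mathcal M(K,r)$ with $\mathsf{TV}(\nu_{\sigma_0},\hat\mu_{\sigma_0})\le\eta$, choose one that minimizes $R^*(\nu,\alpha/4)$ to within $1/\alpha$.
3. For each labeled point, form $\tilde X_i=X_i+\sigma\varepsilon_i$. Draw $X_i'$ from the distribution proportional to $\phi_\sigma(\tilde X_i-x')\,d\nu(x')$.
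4. To the pairs $(X'_i,Y_i)$, apply an estimator that is minimax over $\mathcal P(\nu,\alpha/4)$ to within $1/\alpha$ and takes values in $[-1,1]$. Call the result $\hat g$.
5. Let $\hat f(x)$ be the mean of $\hat g(X')$, where $X'$ is generated from $x$ as in step 3.

Since $\hat\mu$ takes countably many values, these choices can be made measurably.

**Theorem 5.1.** *Suppose that (1) holds with $\ell=\log(2rn\alpha/\sigma)$ and a large enough universal constant $C$. Then for every $\mu\in\mathcal M(K,r)$,*
$$\sup_{P\in\mathcal P(\mu,\alpha)}R_P(\hat f)\le4R^*(\mu,\alpha)+\frac{12}\alpha .$$
*If $\mu$ has no atoms, the right side is at most $16R^*(\mu,\alpha)$.*

*Proof.* By Markov's inequality, the event $\mathsf{TV}(\hat\mu_{\sigma_0},\mu_{\sigma_0})\le\eta$ fails with probability at most $\eta$. Its failure contributes at most $4\eta\le1/\alpha$ to the risk. Condition on the outcome of step 1, and suppose the event holds. Then $\mu$ is eligible in step 2. By Lemma 1(1),
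$$\mathsf{TV}(\nu_{\sigma_0},\mu_{\sigma_0})\le2\eta,\qquad R^*(\nu,\alpha/4)\le4R^*(\mu,\alpha)+1/\alpha.\tag{11}$$

Define
$$h(x)=\mathbb E(Y|\tilde X=x),\qquad g(x)=\mathbb Eh(x+\sigma\varepsilon),\qquad v(x)=\operatorname{Var}h(x+\sigma_0\varepsilon).$$
Write $\tilde X=X+\sigma_0\varepsilon_1+\sigma_0\varepsilon_2$. Conditioning on $(X,\varepsilon_1)$ shows that
$$\int v\,d\mu_{\sigma_0}\le\mathbb E\big(h(\tilde X)-f_P(X)\big)^2=\mathcal E_\mu(f_P)\le1/\alpha .$$
The Efron–Stein inequality in $(\varepsilon_1,\varepsilon_2)$ gives $\operatorname{Var}h(x+\sigma\varepsilon)\le2\mathbb Ev(x+\sigma_0\varepsilon)$. Since $0\le v\le1$, it follows from (11) that
$$\int\operatorname{Var}h(x+\sigma\varepsilon)\,d\nu(x)\le2\int v\,d\nu_{\sigma_0}\le2(1/\alpha+2\eta)\le4/\alpha.\tag{12}$$

Given $\tilde X$, the variables $Y$ and $X'$ are independent. Define an *ideal* law for $(\tilde X,Y,X')$ by keeping these two conditional laws and changing the law of $\tilde X$ from $\mu_\sigma$ to $\nu_\sigma$. Under the ideal law, $X'\sim\nu$, $\tilde X=X'+\sigma\varepsilon$ and $\mathbb E(Y|X')=g(X')$. By (12),
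$$\mathcal E_\nu(g)\le\mathbb E_{\rm ideal}\big(g(X')-h(\tilde X)\big)^2\le4/\alpha .$$
So the ideal law of $(X',Y)$ belongs to $\mathcal P(\nu,\alpha/4)$, the class for which $\hat g$ was designed. For an independent test point, using $\mathbb E_{\rm ideal}(h(\tilde X)|X')=g(X')$,
$$\mathbb E_{\rm ideal}\big(\hat g(X')-h(\tilde X)\big)^2\le R^*(\nu,\alpha/4)+\frac1\alpha+\frac4\alpha\le4R^*(\mu,\alpha)+\frac6\alpha .$$
The actual and ideal laws of the $n+1$ triples are within $2\eta(n+1)=1/\alpha$ in total variation. The loss is at most 4, so the actual expectation is larger by at most $4/\alpha$.

Under the actual law, $X$ and $X'$ are independent given $\tilde X$. Jensen's inequality now gives
$$\mathbb E\big(\hat f(X)-f_P(X)\big)^2\le\mathbb E\big(\hat g(X')-f_P(X)\big)^2=\mathbb E\big(\hat g(X')-h(\tilde X)\big)^2+\mathcal E_\mu(f_P).$$
This is at most $4R^*(\mu,\alpha)+11/\alpha$. Adding the contribution of the failure event proves the first statement. The second follows from Lemma 1(2). $\square$

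Combining the theorem with Lemma 1(3) gives a rate that involves neither $r$ nor $d$.

**Corollary 5.2.** *Take $\alpha=n/\sigma^2$ in Theorem 5.1. Then $R_P(\hat f)\le(4K+20)/n$ whenever $P_X\in\mathcal M(K,r)$ and $\mathcal E_{P_X}(f_P)\le\sigma^2/n$.*

## 6. Minimax bounds

We now show that the unlabeled sample cannot be made much smaller, and that labels are no cheaper as a substitute.

### 6.1. The class $\mathcal P_r$

Fix $0<\gamma<1/2$. Let $d\ge r$ and $r^{-1/2+\gamma}\le\sigma\le1$. Define
$$\mathcal P_r=\bigcup_{\mu\in\mathcal M(2,r)}\mathcal P\big(\mu,\exp(r^{\gamma/3})\big),\qquad R(n,m)=\inf_{\hat f}\sup_{P\in\mathcal P_r}R_P(\hat f).$$
The infimum is over estimators that use $n$ labeled and $m$ unlabeled points. The class has only two clusters and a very strong semisupervised assumption, and it does not depend on $n$ or $m$. Limits in this section are taken as $r\to\infty$, uniformly in $\sigma$ and $d$.

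### 6.2. Lower bound

**Theorem 6.1.** *If $n+m\le\exp(c\gamma^2\sigma^{-2}\log^2r)$, then $R(n,m)\ge1-o(1)$.*

The zero function has risk at most 1, so in this range the data are asymptotically useless.

*Proof.* Give the estimator the labels of all $N=n+m$ points. Put
$$B=\lfloor r^\gamma\rfloor,\qquad b=\lfloor r/B\rfloor-1,\qquad k=\Big\lfloor\frac{\gamma\log r}{16\pi^2\sigma^2}\Big\rfloor,\qquad a=\frac{c_1\sigma}{\log r},$$
where $c_1$ is a small constant. Then $k\to\infty$, and $k\le b\,r^{-\gamma/2}$ for large $r$.

Consider the vectors in $\{0,\pm1\}^b$ with exactly $k$ nonzero entries. Let $\Omega$ contain one vector from each pair $\pm\omega$. Its size $M$ satisfies $M\ge(b/k)^k\ge r^{\gamma k/2}$. For $\theta\in\mathbb R^\Omega$, define the periodic function
$$\xi_\theta(u)=\sqrt{2/M}\sum_{\omega\in\Omega}\theta_\omega\cos(2\pi\langle\omega,u\rangle).$$
Norms of $\xi_\theta$ refer to the uniform law on $[0,1]^b$. In particular $\|\xi_\theta\|_2^2=|\theta|^2/M$.

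Under $P_\theta$, the response $Y$ is a random sign. The covariate $X$ consists of $B$ blocks $(U_i,V_i)$, padded with zeros. The blocks are independent given $Y$, with
$$U_i\sim\mathrm{Uniform}[0,1]^b,\qquad V_i=aY\xi_\theta(U_i)+\sigma\varepsilon_i/2 .$$
Thus the two clusters follow the interlaced graphs of $a\xi_\theta$ and $-a\xi_\theta$. Give $\theta$ the prior $N(0,I_M)$. The rest of the proof is divided into three claims.

*Claim 1.* With prior probability tending to one,
$$\|\xi_\theta\|_2^2\ge1/2,\qquad\|\xi_\theta\|_4^4\le\log r,\qquad a\sup_u|\nabla\xi_\theta(u)|\le1.\tag{13}$$

*Proof.* The first bound is the law of large numbers. The second follows from $\mathbb E\|\xi_\theta\|_4^4\le12$.

For the third, note that $M^{-1}\sum_\omega\omega\omega^\top=(k/b)I_b$. So for a unit vector $v$, the derivative $\partial_v\xi_\theta(u)$ is a centered Gaussian with variance at most $8\pi^2k/b$. As a function of $u$, it is a trigonometric polynomial of degree one in each variable. By Bernstein's inequality, each of its partial derivatives is bounded by $2\pi$ times its supremum norm. That norm is therefore at most twice the maximum modulus on a grid of spacing $1/(7b)$.

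Restricting $v$ to a $1/2$-net of the sphere, of size at most $5^b$, loses another factor of two. A union bound over $(35b)^b$ Gaussian variables gives, with probability tending to one,
$$\sup_u|\nabla\xi_\theta(u)|\le C\sqrt{k\log b}\le C\sigma^{-1}\log r .$$
Choose $c_1\le1/C$.

*Claim 2.* For large $r$, if (13) holds then $P_\theta\in\mathcal P_r$ and $\mathbb E_\theta(Y-f_{P_\theta}(X))^2\le\exp(-r^{\gamma/3})$.

*Proof.* Generate each coordinate of $U_i$ by applying the standard normal distribution function, which is $0.4$-Lipschitz, to a Gaussian variable. By (13), for each value of $Y$ the covariate is then a 1-Lipschitz function of $B(b+1)\le r$ standard Gaussians. So the marginal $\mu$ lies in $\mathcal M(2,r)$.

Let $(\tilde U_i,\tilde V_i)$ be the blocks of $\tilde X$, and put $T_i=\xi_\theta(\tilde U_i)\tilde V_i$. Given $Y$, the $T_i$ are independent, and $\tilde U_i$ is uniform modulo one. We have
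$$\mathbb E(YT_i|Y)=a\,e^{-2\pi^2\sigma^2k}\|\xi_\theta\|_2^2\ge\tfrac12a\,r^{-\gamma/8},$$
$$\mathbb E(T_i^2|Y)\le a^2\|\xi_\theta\|_4^4+\tfrac54\sigma^2\|\xi_\theta\|_2^2\le3\sigma^2\log r .$$
By Chebyshev's inequality, a sum of $\lceil r^{\gamma/2}\rceil$ of the $T_i$ has the sign of $Y$ with probability at least $3/4$. A majority vote over disjoint groups therefore recovers $Y$ from $\tilde X$ with error probability at most $\exp(-cr^{\gamma/2})$. The claim follows because
$$\mathbb E_\theta\big(Y-f_{P_\theta}(X)\big)^2+\mathcal E_\mu(f_{P_\theta})=\mathbb E_\theta\big(Y-\mathbb E_\theta(Y|\tilde X)\big)^2\le4\exp(-cr^{\gamma/2}).$$

*Claim 3.* For $|\psi|\le1$, put $F(\psi,\theta)=\mathbb E_\theta[Y\psi(X)]$. Every estimator with values in $[-1,1]$ satisfies $\mathbb EF(\hat f,\theta)\le B\sqrt{N/M}$, where the expectation is over the prior and the data.

*Proof.* Since $a\le\sigma/2$,
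$$\mathsf{KL}(P_\theta\|P_{\theta'})=\frac{2Ba^2}{\sigma^2M}|\theta-\theta'|^2\le\frac{B}{2M}|\theta-\theta'|^2 .$$
By Pinsker's inequality, $F(\psi,\cdot)$ is $\sqrt{B/M}$-Lipschitz. It is also odd, because changing the sign of $\theta$ amounts to changing the sign of $Y$. For fixed $\psi$, Gaussian concentration gives $\mathbb Ee^{\lambda F(\psi,\theta)}\le e^{\lambda^2B/(2M)}$. Moreover,
$$I(\theta;\hat f)\le N\,\mathbb E\,\mathsf{KL}(P_\theta\|P_0)\le NB/2 .$$
The variational formula for relative entropy, used as in Xu and Raginsky (2017), gives
$$\lambda\,\mathbb EF(\hat f,\theta)\le NB/2+\lambda^2B/(2M).$$
Take $\lambda=\sqrt{NM}$.

*Completion of the proof.* For small $c$, the hypothesis implies $N\le\sqrt M$. Then $B\sqrt{N/M}\to0$. By Claim 3, the prior average of $\mathbb E(Y-\hat f(X))^2$ at a new observation is at least $1-o(1)$. This loss is at most 4, so by Claim 1 the same lower bound holds for some $\theta$ satisfying (13). By Claim 2, that $P_\theta$ lies in $\mathcal P_r$, and
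$$R_{P_\theta}(\hat f)=\mathbb E_\theta\big(Y-\hat f(X)\big)^2-\mathbb E_\theta\big(Y-f_{P_\theta}(X)\big)^2\ge1-o(1).\qquad\square$$

### 6.3. Semisupervised upper bound

**Theorem 6.2.** *Let $r$ be large and $n\le r$. If $m\ge\exp(C\sigma^{-2}\log^4r)$, then $R(n,m)\le28/n$.*

*Proof.* Apply Corollary 5.2 with $K=2$. Here $n/\sigma^2\le r^2\le\exp(r^{\gamma/3})$ and $\ell\le C\log r$. $\square$

### 6.4. Comparison of the bounds

**Corollary 6.3.** *Let $56\le n\le r$, and let $m^*$ be the least $m$ with $R(n,m)\le1/2$. For large $r$,*
$$c\gamma^2\sigma^{-2}\log^2r\le\log m^*\le C\sigma^{-2}\log^4r .$$
*Without unlabeled data, risk $1/2$ requires at least $\exp(c\gamma^2\sigma^{-2}\log^2r)$ labels.*

In this range, $m$ unlabeled points resolve the marginal down to a bandwidth of about $1/\sqrt{\log m}$, up to powers of $\log r$. The kernel estimator needs $\log m$ of order $r$ to resolve even $\sigma=1$.

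## 7. Adaptive semisupervised inference

As in Azizyan, Singh and Wasserman (2013), the strength and the scale of the assumption can be chosen by validation. Let $\Theta$ be a nonempty finite set of pairs $(\alpha,\sigma)$, and suppose that $m$ meets the condition of Theorem 5.1 for each of them. Train the corresponding estimators on $n$ labeled points, together with any supervised estimator $\hat f_0$ taking values in $[-1,1]$. Let $\hat f$ be the one with the smallest squared error on $n$ further labeled points. We now show the dependence on $\sigma$ in the notation.

**Corollary 7.1.** *Let $P$ have marginal $\mu\in\mathcal M(K,r)$. Let $\Theta_P$ be the set of pairs in $\Theta$ with $\mathcal E_{\mu,\sigma}(f_P)\le1/\alpha$. Then*
$$R_P(\hat f)\le2\min\Big\{R_P(\hat f_0),\ \min_{(\alpha,\sigma)\in\Theta_P}\big[4R^*_\sigma(\mu,\alpha)+12/\alpha\big]\Big\}+\frac{C\log(2|\Theta|)}n .$$

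*Proof.* For responses and estimators bounded by one, hold-out selection among $T$ estimators has risk at most twice the smallest risk plus $C(1+\log T)/n$ [Györfi et al. (2002), Theorem 7.1]. Combine this with Theorem 5.1. $\square$

The comparison with $\hat f_0$ holds whether or not $\mu$ belongs to $\mathcal M(K,r)$.

## 8. Discussion

For clusters with Lipschitz generators, the exponential demand for unlabeled data comes from estimating the density by local averaging. It is not a feature of the statistical problem. A sample far too sparse to cover the clusters still determines their smoothed density, and it delivers the benefit of knowing $P_X$ up to a constant factor.

Several questions remain. First, our bounds on $\log m^*$ differ by a factor $\log^2r$, and we do not know which is closer to the truth. Second, the results concern sample size only, since the estimator performs an exhaustive search. The example in Section 4.2 shows that an efficient method could not rely on low-order moments of $X$ alone. Third, we have used an energy and a Gaussian kernel. A shortest-path metric can depend on regions of negligible probability, so total variation accuracy does not by itself recover it. Finally, the generator enters mainly through the conditioning step in Lemma 4. We do not know whether a logarithmic Sobolev inequality for each cluster could take its place.
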